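\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}{Corollary}[theorem]

\newcommand{\EX}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Fb}{\overline{F}}
\newcommand{\bN}{\mathbf{N}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bo}{\mathbf{0}}

\begin{document}

\title{Stability and ergodicity of open networks of infinite server queues with multivariate batch renewal arrivals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section*{Abstract}
In this paper, we study an open network of infinite server queues in which multivariate batches arrive at the epochs of a renewal process. For every interarrival distribution, we prove a necessary and sufficient condition for tightness of the occupancy distributions, in terms of truncated means of the occupancy and interarrival times. When the mean interarrival time is infinite, we show that any limiting distribution is compound geometric, and we characterise when one exists. This characterisation is explicit under a condition on routes that includes Markovian routing with general service times. The proofs rest on a two-sided renewal inequality for monotone functions and an infinite-mean key renewal theorem for functions of controlled variation. Neither requires any regularity of the interarrival tail.

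\section{Introduction}

An infinite server queue with batch arrivals can be unstable even when each customer has a finite mean service time. Stability conditions were obtained by Cong \cite{cong} for Poisson batch arrivals, and by Yajima, Phung-Duc and Masuyama \cite{ypm} for batch Markovian arrivals with exponential services; see also \cite{toyoizumi,yajima}. For open networks fed by multivariate batches at a constant Poisson rate, Mehra and Taylor \cite[Theorem 4.1]{mt} proved that the occupancy distribution has a proper limit exactly when $\EX[W]<\infty$. Here $W$ is the time taken for a whole batch to leave the network.

Suppose instead that batches arrive according to a renewal process with interarrival time $\xi$. If $\xi$ is non-lattice with finite mean, the picture is unchanged. This case goes back to Kaplan \cite{kaplan} for a single queue, and convergence for very general inputs was established by Iksanov, Marynych and Meiners \cite{imm2} and Marynych \cite{marynych}.

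When $\EX[\xi]=\infty$, the condition $\EX[W]<\infty$ is no longer necessary. The closest results known to us compare the two tails pointwise. Iksanov, Marynych and Meiners \cite{imm1} showed that the mean of a renewal shot noise converges if its response function is asymptotically proportional to $P(\xi>t)$, and obtained an exponential limit law. Iksanov \cite{iksanov} found a geometric limit for the empty boxes of the Bernoulli sieve under a similar hypothesis. These conditions are sufficient ones. Finer renewal theorems for infinite means typically assume regularly varying \cite{cd,erickson70} or semistable \cite{kt} tails. We are not aware of a necessary and sufficient condition for a general interarrival distribution, even for the $\text{GI}/\text{G}/\infty$ queue with single arrivals.

Here, we provide such conditions for networks. The model is described in Section \ref{sec:model}, and an equation for its transient probability generating function (PGF) is given in Section \ref{sec:transient}. Let $W_k$ be the $k$th longest occupancy time in a batch, and put
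\begin{equation}\label{eq:rho}
\rho_k=\limsup_{t\to\infty}\frac{\EX[\min(W_k,t)]}{\EX[\min(\xi,t)]}.
\end{equation}
We prove in Theorem \ref{thm:stable} that, for \emph{every} interarrival distribution, the occupancy distributions are tight if and only if
\[
\rho_1<\infty\qquad\text{and}\qquad\lim_{k\to\infty}\rho_k=0.
\]
For finite $\EX[\xi]$ this reduces to $\EX[W]<\infty$, and we recover the theorem of Mehra and Taylor (Corollary \ref{cor:finite}).

For infinite $\EX[\xi]$, tightness does not imply convergence. Theorem \ref{thm:ergodic} characterises convergence in terms of the renewal measure and shows that any limit is compound geometric. Under a condition on routes, which holds for a single queue and for Markovian routing, it also gives an equivalent criterion involving only the laws of $\xi$ and of one batch. For instance, a $\text{GI}/\text{G}/\infty$ queue with service time $W$ and $\EX[\xi]=\infty$ has a limiting distribution if and only if, for some $\rho\in[0,\infty)$,
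\[
\sup_{0<a\le t}\frac{1}{\EX[\min(\xi,a)]}\bigg|\int_{t-a}^t\big[P(W>s)-\rho P(\xi>s)\big]ds\bigg|\to0\quad\text{as }t\to\infty.
\]
Examples in Section \ref{sec:special} show that neither the supremum over $a$ nor the condition on routes can be omitted in general.

The main work lies in two renewal theorems, Theorems \ref{thm:bound} and \ref{thm:krt}. Both depend on a quantitative random walk analogue of Kesten's theorem \cite{kesten} that a strictly increasing subordinator without drift almost surely misses any given positive point.

\section{Model structure}\label{sec:model}

We take the network of \cite{mt}, with $J$ infinite server queues that are empty at time $0$, and change its arrival process.
\begin{itemize}
\item Batches arrive at times $T_i=\xi_1+\dots+\xi_i$, $i\ge1$, where the $\xi_i$ are independent copies of an arbitrary random variable $\xi$ with values in $(0,\infty)$. We write $T_0=0$ and $\Fb(t)=P(\xi>t)$ for $t\ge0$.
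\item The batch sizes are independent copies of a vector $\bS\in\mathbb{Z}_+^J$, independent of the arrival times. The component $S_j$ counts the customers who enter at queue $j$.
\item Given the arrival times and batch sizes, customers follow independent routes, whose laws depend only on the queue of entry. A route is right-continuous and has finitely many moves in any bounded interval. Leaving the network counts as a move and is permanent. A customer who enters at queue $j$ is still in the network at age $t$ with probability $Q_j(t)$.
\end{itemize}

Let $\bN(t)\in\mathbb{Z}_+^J$ be the vector of queue lengths at time $t$, and let $\bC(t)$ be the contribution of a generic batch of age $t$. Write $|\bn|=n_1+\dots+n_J$. With $W_k=0$ when $|\bS|<k$, we set
\[
h_k(t)=P(W_k>t)=P(|\bC(t)|\ge k),\qquad p_\bn(t)=P(\bC(t)=\bn)\quad(\bn\ne\bo).
\]
We abbreviate $W=W_1$ and $h=h_1=\sum_{\bn\neq\bo}p_\bn$.

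We call the network \emph{stable} if the laws of $\bN(t)$, $t\ge0$, are tight. As in \cite{mt}, it is \emph{ergodic} if $\bN(t)$ converges in distribution to a proper limit. Since only finitely many customers arrive in a bounded interval, an ergodic network is stable.

The following condition is assumed only where we say so.
\begin{itemize}
\item[(R)] There is $\beta<\infty$ such that, for all $j$ and $x\ge0$, a customer entering at queue $j$ makes on average at most $\beta Q_j(x)$ moves at ages greater than $x$.
\end{itemize}
In words, a customer who is still present has a bounded expected number of moves left. This holds when routes have bounded length, and in particular when $J=1$. By the Markov property, it also holds for networks of $\cdot/\text{G}/\infty$ queues with a routing matrix of spectral radius less than one.

\section{The transient distribution}\label{sec:transient}

Throughout, functions on $[0,\infty)$, including $\Fb$, are measurable and are extended by zero to the negative axis. We write $\|\cdot\|$ for the supremum norm. For a set $I$ and a locally bounded function $g$, define
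\[
U(I)=\sum_{i\ge0}P(T_i\in I),\qquad Ug(t)=\EX\sum_{i\ge0}g(t-T_i),\qquad U_+g=Ug-g.
\]
The next result is a form of the classical integral equation for infinite server queues with renewal input; see Tak\'acs \cite{takacs} for the single queue. We write $\bz^\bn=\prod_jz_j^{n_j}$.

\begin{theorem}[Multivariate PGF]\label{thm:pgf}
Let $\gamma:[0,\infty)\to[0,1]$ and $\phi(t)=\EX\prod_{i\ge1}[1-\gamma(t-T_i)]$ for $t\geq 0$. Then
\begin{equation}\label{eq:pgf}
1-\phi(t)=U_+(\gamma\phi)(t),\qquad t\ge0.
\end{equation}
For $\bz\in[0,1]^J$, the choice $\gamma_\bz=\sum_{\bn\ne\bo}(1-\bz^\bn)p_\bn$ gives the PGF $\phi_\bz(t)=\EX[\bz^{\bN(t)}]$.
\end{theorem}

\begin{proof}
Only finitely many factors differ from one, and telescoping gives
\[
1-\prod_{i\ge1}[1-\gamma(t-T_i)]=\sum_{i\ge1}\gamma(t-T_i)\prod_{k>i}[1-\gamma(t-T_k)].
\]
On $\{T_i\le t\}$, the last product has conditional mean $\phi(t-T_i)$ given $T_i$. This proves (\ref{eq:pgf}). The second assertion holds because $\EX[\bz^{\bC(t)}]=1-\gamma_\bz(t)$ and the batches are independent given the arrival times.
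\end{proof}

\section{Renewal theorems without tail regularity}\label{sec:renewal}

\subsection{Elementary estimates}

Write $x\wedge y=\min(x,y)$, and put
\[
m(x)=\EX[\xi\wedge x]=\int_0^x\Fb(s)\,ds,\qquad r(x)=\frac{x}{m(x)},\qquad r(0)=1.
\]
Both functions are continuous and non-decreasing, and $r(x)\to\infty$. For $c\ge1$ we have $m(cx)\le cm(x)$ and $r(cx)\le cr(x)$. For a non-increasing function $f:[0,\infty)\to[0,\infty)$, define
\[
K(f)=\sup_{t>0}\frac1{m(t)}\int_0^tf(s)\,ds.
\]
Then $K(\Fb)=1$, and monotonicity gives
\begin{equation}\label{eq:point}
f(x)\le K(f)/r(x)
\end{equation}
for $x>0$. This extends to $x=0$ if $f$ is right-continuous.

Each $t\ge0$ lies in exactly one interval $[T_i,T_{i+1})$. This gives the first identity below, and Fubini's theorem then gives the second:
\begin{equation}\label{eq:inverse}
U\Fb(t)=1,\qquad \int_0^tg(s)\,ds=\int_0^t\Fb(t-s)\,Ug(s)\,ds.
\end{equation}

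We also use the bound of Erickson \cite{erickson73},
\begin{equation}\label{eq:erickson}
U(I)\le2r(x)\quad\text{for every interval $I$ of length at most $x$.}
\end{equation}
Indeed, if $\tau$ is the first index with $T_\tau>x$, then $\sum_{i\le\tau}(\xi_i\wedge x)\le2x$. Wald's identity gives $U([0,x])=\EX[\tau]\le2r(x)$, and (\ref{eq:erickson}) follows on restarting the walk $(T_i)$ at its first visit to $I$. A single point has $U$-measure at most one.

Suppose $f\ge0$ is non-increasing and $0<b\le x<d\le\infty$. Cutting $[x,d)$ into intervals of length at most $b$ and applying (\ref{eq:erickson}), we obtain
\begin{equation}\label{eq:cut}
\|U(f\one_{[x,d)})\|\le2r(b)\sum_{k\ge0:\,x+kb<d}f(x+kb)\le\frac2{m(b)}\int_{x-b}^df(s)\,ds.
\end{equation}
If $g$ vanishes outside an interval $B\subset[0,\infty)$, the strong Markov property gives
\begin{equation}\label{eq:max}
|Ug(t)|\le P(t-T_i\in B\text{ for some }i\ge0)\,\sup_{x\in B}|Ug(x)|.
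\end{equation}
Finally, the renewal theorem \cite[Section XI.1]{feller}, in its lattice and non-lattice forms, states that
\begin{equation}\label{eq:blackwell}
\EX[\xi]=\infty\quad\Longrightarrow\quad\lim_{t\to\infty}U([t-A,t])=0\text{ for every }A>0.
\end{equation}

\subsection{A two-sided bound for monotone functions}

We first show that the walk has a uniformly positive chance of jumping over a short and distant interval. The idea of propagating points that are hit with high probability is taken from proofs of Kesten's theorem, in particular that of Andrew \cite{andrew}.

\begin{lemma}\label{lem:miss}
Suppose $0<a<b<t$, $r(b)\ge32r(a)$ and $m(t)\ge6m(b)$. Then the walk $(T_i)_{i\ge0}$ avoids $[t-a,t]$ with probability at least $1/8$.
\end{lemma}

\begin{proof}
The hypotheses imply $b\ge32a$. For $x\ge0$, let $q(x)$ be the probability that the walk avoids $[x-a,x]$, so that $q=0$ on $[0,a]$. Suppose that $q(t)<1/8$, and set
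\[
G=\{x\in[0,t]:q(x)\le1/4\}.
\]
We shall use the following observation three times.
\begin{itemize}
\item[($*$)] If the walk visits an interval $I\subset(-\infty,t]$ with probability at least $1/2$, then $t-z\in G$ for some $z\in I$.
\end{itemize}
To see this, let $\sigma$ be the index of the first visit to $I$. If $T_\sigma<t-a$, then the walk has not yet visited $[t-a,t]$, and it avoids that interval with conditional probability $q(t-T_\sigma)$. Otherwise $q(t-T_\sigma)=0$. Hence $q(t)\ge\EX[q(t-T_\sigma);\sigma<\infty]$. If ($*$) failed, the right side would be at least $1/8$.

\emph{Step 1: $G$ contains a point $y\in(3a,b]$.} Suppose the walk visits $[t-a,t]$ but not $I=[t-b,t-3a)$. Then it enters $[t-3a,t]$ by a step longer than $b-3a\ge b/2$. Summing over the index of this step and conditioning on its length, we bound the probability of this event by
\[
\EX\big[U([t-3a-\xi,t-\xi]);\,\xi>b/2\big]\le2r(3a)\Fb(b/2)\le\frac{12r(a)}{r(b)}\le\frac38.
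\]
Thus $I$ is visited with probability at least $7/8-3/8=1/2$, and ($*$) supplies $y$.

\emph{Step 2: if $x\in G$ and $x+y\le t$, then $G$ meets $(x+a,x+b+a]$.} Restarting the walk at its first visit to $[x-a,x]$ shows that it visits $[x+y-2a,x+y]$ with probability at least $(3/4)^2>1/2$. By ($*$), this interval contains a point $z$ with $t-z\in G$. The walk therefore visits $[t-z-a,t-z]$ with probability at least $3/4$. Applying ($*$) again, we find a point of $G$ in
\[
[z,z+a]\subset[x+y-2a,x+y+a]\subset(x+a,x+b+a].
\]

\emph{Step 3: the contradiction.} Start from $0\in G$ and repeat Step 2 until $x+y>t$. It follows that, for every $s\in[0,t]$, the set $G$ meets $[s-b-a,s]$. The walk then visits $[s-2b,s]$ with probability at least $3/4$. By considering the last renewal in $[0,s]$, we see that this probability equals $U(\Fb\one_{[0,2b]})(s)$. Integration over $s\in[0,t]$ gives
\[
\frac{3t}4\le U([0,t])\,m(2b)\le\frac{4t\,m(b)}{m(t)}\le\frac{2t}3,
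\]
which is impossible.
\end{proof}

We now divide the half-line into blocks across which both $r$ and $m$ grow by a fixed factor. Such partitions for concave functions are familiar from interpolation theory \cite{bk}. Put $a_0=0$ and, recursively,
\[
b_\ell=\min\{x:r(x)=32r(a_\ell)\},\qquad a_{\ell+1}=\min\{x:m(x)=6m(b_\ell)\}.
\]
If the last set is empty, we put $a_{\ell+1}=\infty$ and stop. This does not happen when $\EX[\xi]=\infty$. Since $b_\ell>a_\ell$ and $a_{\ell+1}\ge6b_\ell$, the blocks $B_\ell=[a_\ell,a_{\ell+1})$ partition $[0,\infty)$.

\begin{lemma}\label{lem:blocks}
For every bounded function $g$, we have $\|Ug\|\le16\sup_\ell\|U(g\one_{B_\ell})\|$.
\end{lemma}

\begin{proof}
Let $V_t$ be the number of blocks visited by the decreasing sequence $(t-T_i)_{i\ge0}$. If $t\in B_0\cup B_1$, then $V_t\le2$. If $t\in B_{\ell+1}$ with $\ell\ge1$, apply Lemma \ref{lem:miss} with $a=a_\ell$ and $b=b_\ell$. With probability at least $1/8$ the sequence avoids $[0,a_\ell]$, in which case $V_t\le2$. Hence $P(V_t>2)\le7/8$ for every $t$.

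Restarting the sequence on entry to the third block that it visits, we obtain $P(V_t>2k)\le(7/8)^k$ by induction. Thus $\EX[V_t]\le16$. The claim follows by applying (\ref{eq:max}) to each $g\one_{B_\ell}$ and summing over $\ell$.
\end{proof}

\begin{theorem}[A two-sided renewal inequality]\label{thm:bound}
For every interarrival distribution and every non-increasing, right-continuous $f:[0,\infty)\to[0,\infty)$,
\[
K(f)\le\|Uf\|\le1216\,K(f).
\]
\end{theorem}

\begin{proof}
The lower bound is immediate from (\ref{eq:inverse}). For the upper bound, suppose $K=K(f)<\infty$. By (\ref{eq:point}) and (\ref{eq:erickson}),
\[
\|U(f\one_{[a_\ell,b_\ell)})\|\le2r(b_\ell)f(a_\ell)\le64K.
\]
Since $m\le6m(b_\ell)$ on $B_\ell$, Equation (\ref{eq:cut}) with $x=b=b_\ell$ gives
\[
\|U(f\one_{[b_\ell,a_{\ell+1})})\|\le\frac2{m(b_\ell)}\int_0^{a_{\ell+1}}f(s)\,ds\le12K.
\]
Lemma \ref{lem:blocks} now yields $\|Uf\|\le16\cdot76K=1216K$.
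\end{proof}

\subsection{A key renewal theorem for infinite means}

For a bounded function $g$ and $t>0$, define
\begin{equation}\label{eq:Delta}
\Delta_g(t)=\sup_{0<a\le t}\frac1{m(a)}\bigg|\int_{t-a}^tg(s)\,ds\bigg|.
\end{equation}
Call $g$ \emph{admissible} if it tends to zero at infinity, has bounded variation, and satisfies $K(v)<\infty$, where $v(x)$ is the total variation of $g$ on $[x,\infty)$. In that case
\[
|g(x)|\le v(x),\qquad|g(x)-g(y)|\le v(x)-v(y)\quad(0\le x\le y).
\]
Admissible functions form a vector space. It contains every non-increasing $f\ge0$ with $K(f)<\infty$, and in particular $\Fb$.

\begin{theorem}[A key renewal theorem]\label{thm:krt}
Suppose $\EX[\xi]=\infty$. Let $g$ be bounded with $g(t)\to0$, and let $\rho\in\mathbb{R}$. If $Ug(t)\to\rho$ as $t\to\infty$, then $\Delta_{g-\rho\Fb}(t)\to0$. The converse holds whenever $g$ is admissible.
\end{theorem}

\begin{proof}
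Since $U\Fb=1$, we may replace $g$ by $g-\rho\Fb$ and assume $\rho=0$.

\emph{Necessity.} Suppose $Ug\to0$. As $Ug$ is locally bounded, $\|Ug\|<\infty$. The terms of (\ref{eq:Delta}) with $a<1$ are at most $r(1)\sup_{s\ge t-1}|g(s)|$, which tends to zero. For $1\le a\le t$, put $w_a(x)=\Fb(x)-\Fb(x-a)$. Then $|w_a|\le1$ and $\int_0^\infty|w_a(x)|\,dx=2m(a)$. By (\ref{eq:inverse}),
\[
\int_{t-a}^tg(s)\,ds=\int_0^tw_a(t-s)\,Ug(s)\,ds.
\]
Fix $A>0$, take $t>2A$ and split the last integral at $s=A$. If $a\le t/2$ and $s\le A$, then $|w_a(t-s)|\le\Fb(t/2-A)$. If $a>t/2$, then $m(a)\ge m(t/2)$. In either case,
\[
\frac1{m(a)}\bigg|\int_{t-a}^tg(s)\,ds\bigg|\le2\sup_{s\ge A}|Ug(s)|+A\|Ug\|\bigg(\frac{\Fb(t/2-A)}{m(1)}+\frac1{m(t/2)}\bigg).
\]
Letting $t\to\infty$ and then $A\to\infty$ shows that $\Delta_g\to0$.

\emph{Sufficiency.} Suppose that $g$ is admissible and $\Delta_g\to0$. Put $K=K(v)$ and $\eta(x)=\sup_{t\ge x}\Delta_g(t)$. Both $\eta(x)$ and $v(x)$ tend to zero. We treat two kinds of interval and then assemble the blocks from them.

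\emph{Step 1: intervals on which $r$ grows by a bounded factor.} Let $0<x<y$ with $r(y)\le Mr(x)$, and let $k\geq1$ be an integer. On $[x,y)$, the function $g$ vanishes outside the sets
\[
I_i=\{s\in[x,y):(i-1)v(x)/k<v(s)\le iv(x)/k\},\qquad i=1,\dots,k.
\]
Each non-empty $I_i$ is an interval on which $g$ oscillates by at most $v(x)/k$. If $I_i$ is a single point, it contributes at most $v(x)$ to $U(|g|\one_{[x,y)})(t)$. If it has length $a>0$, the average of $g$ over $I_i$ has modulus at most $\eta(x)/r(a)$, so
\[
|g|\le\frac{\eta(x)}{r(a)}+\frac{v(x)}k\quad\text{on }I_i.
\]
By (\ref{eq:erickson}), its contribution is then at most $2\eta(x)+v(x)U(t-I_i)/k$. Since $\sum_iU(t-I_i)\le2r(y)$ and $v(x)\le K/r(x)$,
\begin{equation}\label{eq:short}
\|U(g\one_{[x,y)})\|\le k\big[2\eta(x)+v(x)\big]+\frac{2KM}k.
\end{equation}
As $k$ is arbitrary, for fixed $M$ the left side tends to zero as $x\to\infty$, uniformly over such $y$.

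\emph{Step 2: intervals on which $m$ is nearly constant.} Let $c>0$, $M\ge2$ and $0<\delta\le1$. Suppose that $x=Mc<d<\infty$ and $m(d)\le(1+\delta)m(c)$. We claim that $f=g\one_{[x,d)}$ satisfies
\begin{equation}\label{eq:long}
\|Uf\|\le\frac{24K}M+2\eta(c)+\frac{2\delta}{m(c)}\int_c^dv(s)\,ds.
\end{equation}
We smooth $f$ with the probability density $\kappa=\Fb\one_{[0,2c)}/m(2c)$. The total variation of $f$ on $\mathbb{R}$ is at most $3v(x)$. The Stieltjes measure $\mu$ of its variation function therefore has mass at most $3v(x)$, and
\[
|f(u)-(f*\kappa)(u)|\le\mu([u-2c,u])\quad\text{for all }u.
\]
Note that $r(2c)/r(x)=(2/M)\,m(x)/m(2c)\le4/M$. By Fubini's theorem and (\ref{eq:erickson}),
\begin{equation}\label{eq:smooth}
\|U(f-f*\kappa)\|\le3v(x)\cdot2r(2c)\le\frac{6Kr(2c)}{r(x)}\le\frac{24K}M.
\end{equation}
For $0\le s<d$, Equations (\ref{eq:inverse}) and (\ref{eq:cut}) give
\[
0\le1-m(2c)\,U\kappa(s)=U(\Fb\one_{[2c,d)})(s)\le\frac{2[m(d)-m(c)]}{m(c)}\le2\delta.
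\]
Consequently, for $t\in[x,d)$,
\[
|U(f*\kappa)(t)|=\bigg|\int_x^tg(u)\,U\kappa(t-u)\,du\bigg|\le\frac1{m(2c)}\bigg(\eta(c)m(d)+2\delta\int_c^dv(u)\,du\bigg).
\]
Together with (\ref{eq:smooth}), this bounds $|Uf|$ on $[x,d)$ by the right side of (\ref{eq:long}). By (\ref{eq:max}), the bound holds everywhere.

\emph{Step 3: assembling the blocks.} Fix an integer $n\ge5$, and put $\delta=5/n$ and $M=n^2$. Choose $b_\ell=c_0<\dots<c_n=a_{\ell+1}$ with $m(c_i)=(1+i\delta)m(b_\ell)$. The block $B_\ell$ is the disjoint union of the intervals
\[
[a_\ell,b_\ell),\qquad[c_i,Mc_i\wedge c_{i+1}),\qquad[Mc_i,c_{i+1})\qquad(0\le i<n),
\]
where those of the last kind may be empty. Step 1 applies to the $n+1$ intervals of the first two kinds, so their total contribution tends to zero as $\ell\to\infty$. Step 2 applies to the others, whose total contribution is at most
\[
\frac{24K}n+2n\eta(b_\ell)+\frac{10}{n\,m(b_\ell)}\int_0^{a_{\ell+1}}v(s)\,ds\le\frac{84K}n+2n\eta(b_\ell).
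\]
Since $n$ is arbitrary, $\|U(g\one_{B_\ell})\|\to0$ as $\ell\to\infty$. For each $L\geq1$, Lemma \ref{lem:blocks} applied to $g\one_{[a_L,\infty)}$ gives
\[
|Ug(t)|\le\|g\|\,U([t-a_L,t])+16\sup_{\ell\ge L}\|U(g\one_{B_\ell})\|.
\]
Let $t\to\infty$, using (\ref{eq:blackwell}), and then let $L\to\infty$.
\end{proof}

\section{Necessary and sufficient conditions for stability and ergodicity}\label{sec:main}

We return to the network, beginning with stability. Recall the ratios $\rho_k$ of Equation (\ref{eq:rho}).

\begin{theorem}[Stability]\label{thm:stable}
For every interarrival distribution, the network is stable if and only if $\rho_1<\infty$ and $\rho_k\to0$ as $k\to\infty$.
\end{theorem}

\begin{proof}
We have $K(h_k)=\sup_{t>0}\EX[W_k\wedge t]/m(t)$. The ratio under this supremum is non-increasing in $k$. On any interval $(0,t_0]$ it is at most $r(t_0)P(|\bS|\ge k)$, which tends to zero as $k\to\infty$. The stated condition is therefore equivalent to
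\begin{equation}\label{eq:Kcond}
K(h)<\infty\qquad\text{and}\qquad K(h_k)\to0.
\end{equation}
Let $L_k(t)$ be the number of batches with at least $k$ customers in the network at time $t$, so that $\EX[L_k(t)]=U_+h_k(t)$.

Suppose (\ref{eq:Kcond}) holds. If $|\bN(t)|>k^2$, then $L_1(t)>k$ or $L_k(t)\ge1$. By Markov's inequality and Theorem \ref{thm:bound},
\[
\sup_{t\ge0}P(|\bN(t)|>k^2)\le1216\bigg(\frac{K(h)}k+K(h_k)\bigg)\to0,
\]
so the network is stable.

Conversely, suppose the network is stable. Choose $\theta\in(0,1)$ such that $\EX[(1-\theta)^{|\bN(t)|}]\ge1/2$ for all $t$. Taking $\gamma=\theta h$ in Theorem \ref{thm:pgf} gives $\phi(t)=\EX[(1-\theta)^{L_1(t)}]\ge1/2$. Equation (\ref{eq:pgf}) then yields $U_+h\le1/\theta$, and hence $\|Uh\|<\infty$.

Next, put $\varepsilon_k=\sup_tP(|\bN(t)|\ge k)$, which tends to zero. Taking $\gamma=h_k$ gives $\phi(t)=P(L_k(t)=0)\ge1-\varepsilon_k$. For large $k$, Equation (\ref{eq:pgf}) yields
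\[
\|Uh_k\|\le P(|\bS|\ge k)+\frac{\varepsilon_k}{1-\varepsilon_k}\to0.
\]
The lower bound in Theorem \ref{thm:bound} now gives (\ref{eq:Kcond}).
\end{proof}

For completeness, we deduce the known finite-mean case. Exponential $\xi$ gives Theorem 4.1 of \cite{mt}.

\begin{corollary}\label{cor:finite}
Suppose $\EX[\xi]<\infty$. Then the network is stable if and only if $\EX[W]<\infty$. If $\xi$ is also non-lattice, this is equivalent to ergodicity.
\end{corollary}

\begin{proof}
Here $\rho_k=\EX[W_k]/\EX[\xi]$, which tends to zero by dominated convergence when $\EX[W]<\infty$. This proves the first claim.

Suppose $\EX[W]<\infty$ and $\xi$ is non-lattice. The function $\gamma_\bz\phi_\bz$ is right-continuous with left limits, and is dominated by the non-increasing integrable function $h$. It is therefore directly Riemann integrable. For such a function $g$, the classical key renewal theorem \cite[Section XI.1]{feller} gives $Ug(t)\to\int_0^\infty g(s)\,ds/\EX[\xi]$. By (\ref{eq:pgf}), $\phi_\bz(t)$ converges for each $\bz\in[0,1]^J$. Together with tightness, this proves ergodicity.
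\end{proof}

We now turn to infinite means. Given a finite measure $\nu$ on $\mathbb{Z}_+^J\setminus\{\bo\}$ with total mass $\rho$, set
\[
\Psi_\nu(\bz)=\sum_{\bn\ne\bo}\nu(\bn)(1-\bz^\bn).
\]
Then $1/(1+\Psi_\nu)$ is the PGF of a compound geometric distribution. The number of summands is geometric on $\{0,1,\dots\}$ with mean $\rho$, and each has law $\nu/\rho$. When $\nu=0$, the distribution is concentrated at $\bo$.

\begin{theorem}[Ergodicity]\label{thm:ergodic}
Suppose $\EX[\xi]=\infty$. For a finite measure $\nu$ on $\mathbb{Z}_+^J\setminus\{\bo\}$ with total mass $\rho$, consider the following statements as $t\to\infty$, with $\Delta$ defined by (\ref{eq:Delta}).
\begin{itemize}
\item[(a)] $\bN(t)$ converges in distribution to the law with PGF $1/(1+\Psi_\nu)$.
\item[(b)] $Uh(t)\to\rho$, and $Up_\bn(t)\to\nu(\bn)$ for every $\bn\ne\bo$.
\item[(c)] $\Delta_{h-\rho\Fb}(t)\to0$, and $\Delta_{p_\bn-\nu(\bn)\Fb}(t)\to0$ for every $\bn\ne\bo$.
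\end{itemize}
The network is ergodic if and only if (a) holds for some $\nu$. Statements (a) and (b) are equivalent, and imply (c). Under condition (R), all three are equivalent.
\end{theorem}

\begin{proof}
We use the continuity theorem in the following form: if PGFs converge on $[z_0,1]^J$, for some $z_0<1$, to a function that is continuous at $(1,\dots,1)$, then the corresponding laws converge to a proper law.

Under either ergodicity or (b), we have $\|Uh\|<\infty$; in the former case this follows from Theorems \ref{thm:stable} and \ref{thm:bound}. Thus $K(h)<\infty$ and $\gamma_\bz\le h\to0$. Moreover, (\ref{eq:blackwell}) shows that, for any bounded function $e$,
\begin{equation}\label{eq:average}
\limsup_{t\to\infty}|U_+(\gamma_\bz e)(t)|\le\limsup_{t\to\infty}U\gamma_\bz(t)\cdot\limsup_{t\to\infty}|e(t)|.
\end{equation}

\emph{Ergodicity implies (b) for some $\nu$.} Let $\Phi$ be the limiting PGF, which is positive on $(0,1]^J$. Applying (\ref{eq:average}) with $e=\phi_\bz-\Phi(\bz)$ in Equation (\ref{eq:pgf}), we find that
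\[
U\gamma_\bz(t)\to\frac1{\Phi(\bz)}-1,\qquad\bz\in(0,1]^J.
\]
Fix $D>\|Uh\|$. As a function of $\bz$, the quantity $1-U\gamma_\bz(t)/D$ is the PGF of the law with mass $Up_\bn(t)/D$ at each $\bn\ne\bo$ and mass $1-Uh(t)/D$ at $\bo$. By the continuity theorem, these laws converge to a proper law $\pi$. Hence (b) holds with $\nu(\bn)=D\pi(\bn)$.

\emph{(b) implies (a).} Since $Uh=\sum_{\bn\neq\bo} Up_\bn$, Scheff\'e's lemma gives $U\gamma_\bz(t)\to\Psi_\nu(\bz)$. Put $e=\phi_\bz-1/(1+\Psi_\nu(\bz))$. By (\ref{eq:pgf}),
\[
e(t)=\frac{\Psi_\nu(\bz)-U_+\gamma_\bz(t)}{1+\Psi_\nu(\bz)}-U_+(\gamma_\bz e)(t).
\]
The first term tends to zero, so (\ref{eq:average}) gives $\limsup|e|\le\Psi_\nu(\bz)\limsup|e|$. For $\bz$ near $(1,\dots,1)$ we have $\Psi_\nu(\bz)<1$, and therefore $e(t)\to0$. The continuity theorem gives (a).

Since $\Psi_\nu$ determines $\nu$, these two steps prove the assertion about ergodicity and the equivalence of (a) and (b). The necessity part of Theorem \ref{thm:krt} shows that (b) implies (c).

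\emph{(c) implies (b) under (R).} Taking $a=t$ in (\ref{eq:Delta}) gives $\EX[W\wedge t]/m(t)\to\rho$. Hence $K(h)<\infty$, so $h$ is admissible and $W$ is almost surely finite. By Theorem \ref{thm:krt}, it remains to prove that each $p_\bn$ is admissible. We show that its total variation on $[x,\infty)$ is at most $(2\beta|\bn|+1)h(x)$.

For each customer $u$ of a batch, let $\tau_u$ be the first age in $[x,\infty)$ at which fewer than $|\bn|$ of the \emph{other} customers of that batch are present. Given $\bS$, the age $\tau_u$ is independent of the route of $u$. Suppose $\bC$ leaves the state $\bn$ at an age $s>x$. Then some customer $u$ moves at age $s$, and exactly $|\bn|-1$ others are present just before $s$. Hence $s>\tau_u$. By (R), the expected number of exits from $\bn$ after age $x$ is therefore at most
\[
\beta\,\EX\big[\#\{u:u\text{ is present at age }\tau_u\}\big].
\]
The set in this expression is empty unless $W>x$. If it is non-empty, take the member $u$ for which $\tau_u$ is smallest. All members are present at that age, so there are at most $|\bn|$ of them. The expected number of exits is thus at most $\beta|\bn|h(x)$.

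The number of entries to $\bn$ after age $x$ exceeds the number of exits by at most $\one_{\{W>x\}}$. The variation of $p_\bn$ on $[x,\infty)$ is at most the expected total number of these entries and exits, which gives the required bound.
\end{proof}

The case of a degenerate limit has a simple form, and needs no condition on routes.

\begin{corollary}\label{cor:empty}
Suppose $\EX[\xi]=\infty$. Then $P(\bN(t)=\bo)\to1$ if and only if $\rho_1=0$.
\end{corollary}

\begin{proof}
Necessity follows from (c) with $\nu=0$, on taking $a=t$. Conversely, if $\rho_1=0$, then $h$ is admissible. Since $h$ is non-increasing, for $t>A>0$,
\[
\Delta_h(t)\le r(A)h(t-A)+\sup_{a\ge A}\frac{\EX[W\wedge a]}{m(a)}.
\]
Thus $\Delta_h\to0$, and Theorem \ref{thm:krt} gives $P(\bN(t)\ne\bo)\le Uh(t)\to0$.
\end{proof}

The supremum in (\ref{eq:Delta}) can be removed when
\begin{equation}\label{eq:P}
\limsup_{t\to\infty}\frac{m(ct)}{m(t)}<c\quad\text{for some }c>1.
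\end{equation}
This holds if $\EX[\xi]<\infty$. It also holds if, for some $\alpha\in(0,1]$, the tail $\Fb$ is regularly varying with index $-\alpha$ or satisfies $\Fb(t)=\Theta(t^{-\alpha})$. Condition (\ref{eq:P}) says that $\liminf r(ct)/r(t)>1$, so iteration gives
\begin{equation}\label{eq:P2}
\lim_{\varepsilon\downarrow0}\limsup_{t\to\infty}\frac{r(\varepsilon t)}{r(t)}=0.
\end{equation}

\begin{corollary}\label{cor:ratio}
Suppose $\EX[\xi]=\infty$, and that (R) and (\ref{eq:P}) hold. Then statement (a) of Theorem \ref{thm:ergodic} holds if and only if
\[
\frac{\EX[W\wedge t]}{\EX[\xi\wedge t]}\to\rho\qquad\text{and}\qquad\frac1{\EX[\xi\wedge t]}\int_0^tP(\bC(s)=\bn)\,ds\to\nu(\bn)\quad\text{for all }\bn\ne\bo.
\]
In particular, a $\mathrm{GI}/\mathrm{G}/\infty$ queue with such interarrival times is ergodic if and only if $\EX[W\wedge t]/\EX[\xi\wedge t]$ has a finite limit $\rho$. Its limiting distribution is then geometric with mean $\rho$.
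\end{corollary}

\begin{proof}
Necessity follows from (c) with $a=t$. For sufficiency, let $g$ be $h-\rho\Fb$ or $p_\bn-\nu(\bn)\Fb$. By the last part of the proof of Theorem \ref{thm:ergodic}, $g$ is admissible. By hypothesis $\int_0^tg(s)\,ds=o(m(t))$, and since $m(t)\uparrow\infty$, also $\sup_{x\le t}|\int_0^xg(s)\,ds|=o(m(t))$.

Fix $\varepsilon\in(0,1/2)$. The terms of $\Delta_g(t)$ with $a\ge\varepsilon t$ tend to zero uniformly, because $m(a)\ge\varepsilon m(t)$. The other terms are at most $r(\varepsilon t)v(t/2)\le2K(v)r(\varepsilon t)/r(t)$. By (\ref{eq:P2}), $\Delta_g\to0$, so (c) holds.
\end{proof}

\subsection{Some special cases}\label{sec:special}

\subsubsection{Occupancy times with exponential tails}

With Poisson arrivals and exponential tails, the ergodicity criterion is a finite logarithmic moment of the batch size \cite{cong,mt}. Its infinite-mean counterpart is as follows.

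\begin{corollary}\label{cor:exp}
Suppose $\EX[\xi]=\infty$ and $ce^{-\delta_1t}\le Q_j(t)\le Ce^{-\delta_2t}$ for all $j$ and $t\ge0$, with positive constants $c,C,\delta_1,\delta_2$. Put $Y=\log(1+|\bS|)$. Then stability, ergodicity and $P(\bN(t)=\bo)\to1$ are each equivalent to $\EX[Y\wedge t]=o(m(t))$.
\end{corollary}

\begin{proof}
For some $C'\ge1$, we have $\EX[W\mid\bS]\le\int_0^\infty(1\wedge C|\bS|e^{-\delta_2s})\,ds\le C'Y$. Jensen's inequality gives
\begin{equation}\label{eq:jensen}
\EX[W\wedge t]\le C'\,\EX[Y\wedge t].
\end{equation}
The stated condition thus implies $\rho_1=0$, and Corollary \ref{cor:empty} gives all three properties.

Conversely, given $\bS$, the customers are present at age $Y/(2\delta_1)$ independently, each with probability at least $c(1+|\bS|)^{-1/2}$. For each $k$ there is therefore a constant $y_k$ such that $P(W_k>Y/(2\delta_1)\mid\bS)\ge1/2$ whenever $Y\ge y_k$. Hence
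\[
\EX[W_k\wedge t]\ge c'\big(\EX[Y\wedge t]-y_k\big),
\]
where $c'>0$ does not depend on $k$. Since $m(t)\to\infty$, we obtain $\rho_k\ge c'\limsup_t\EX[Y\wedge t]/m(t)$. Stability forces this upper limit to vanish, by Theorem \ref{thm:stable}.
\end{proof}

If $|\bS|$ is distributed as $\lceil e^\xi\rceil$ in this corollary, then $\EX[Y\wedge t]\sim m(t)$. The network is unstable, although $\rho_1<\infty$ by (\ref{eq:jensen}). The condition $\rho_k\to0$ in Theorem \ref{thm:stable} is therefore not redundant.

\subsubsection{Occupancy times with power tails}

For Poisson arrivals and tails bounded by $t^{-\alpha}$ with $\alpha>1$, Mehra and Taylor \cite{mt} showed that $\EX[|\bS|^{1/\alpha}]<\infty$ is sufficient for ergodicity; a related condition appears in \cite{toyoizumi}. Two-sided tail bounds give an exact criterion for renewal arrivals satisfying (\ref{eq:P}).

\begin{corollary}
Suppose (\ref{eq:P}) holds and $c(1+t)^{-\alpha}\le Q_j(t)\le C(1+t)^{-\alpha}$ for all $j$ and $t\ge0$, with $c,C>0$ and $\alpha>1$. Put $Y=|\bS|^{1/\alpha}$. Then the network is stable if and only if $\EX[Y\wedge t]=O(m(t))$.
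\end{corollary}

\begin{proof}
When $|\bS|\ge1$, we have $P(W>Y\mid\bS)\ge1-\exp(-c2^{-\alpha})$. Hence $\rho_1<\infty$ implies the stated condition.

Conversely, Markov's inequality gives $P(W_k>x\mid\bS)\le C|\bS|x^{-\alpha}/k$. Thus $\EX[W_k\mid\bS]\le\varepsilon_kY$, where $\varepsilon_k=\frac\alpha{\alpha-1}(C/k)^{1/\alpha}$. If $\EX[Y\wedge t]\le C'm(t)$ for large $t$, then Jensen's inequality gives, for each $k$ and large $t$,
\[
\frac{\EX[W_k\wedge t]}{m(t)}\le\frac{C'\varepsilon_km(t/\varepsilon_k)}{m(t)}=\frac{C'r(t)}{r(t/\varepsilon_k)}.
\]
So $\rho_1<\infty$, and $\rho_k\to0$ by (\ref{eq:P2}). Theorem \ref{thm:stable} completes the proof.
\end{proof}

\subsubsection{Three examples with single arrivals}

\emph{The tails need not be comparable.} Take $J=1$ and $\Fb(t)=1/(1+t)$. Let $P(W=e^{k^2})=(2k-1)e^{-k^2}$ for $k\ge1$, with the remaining mass at $1$. For $e^{k^2}\le t<e^{(k+1)^2}$ we have $\EX[W\wedge t]=k^2+O(k)$, so $\EX[W\wedge t]\sim m(t)$. By Corollary \ref{cor:ratio}, the queue length converges to a geometric distribution with mean one. However, $h(t)/\Fb(t)$ has lower limit $0$ and upper limit $\infty$.

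\medskip
\emph{Convergence of the ratio of truncated means is not enough in general.} Take $J=1$, put $x_k=2^{2^k}$, and let $P(\xi=x_k)=2^{-k}$ for $k\ge1$. Let $W$ be distributed as $\xi+\sqrt\xi$. Then
\[
m(t)\le\EX[W\wedge t]\le m(t)+\sqrt{m(t)}.
\]
The ratio tends to one, so the queue is stable, and (c) could hold only with $\rho=1$. But $h-\Fb=2^{-k}$ on $[x_k,x_k+x_{k-1})$, and $m(x_{k-1})\le x_{k-2}+2^{2-k}x_{k-1}$. Taking $a=x_{k-1}$ gives $\liminf_k\Delta_{h-\Fb}(x_k+x_{k-1})\ge1/4$. The queue is therefore not ergodic.

\medskip
\emph{Some condition on routes is needed for (c) to be sufficient.} Take $J=2$, let $\xi$ be integer-valued with infinite mean, and let $W$ be distributed as $\xi$. While present, a customer is in queue $2$ at ages in $\bigcup_{k\ge0}[k,k+2^{-k-1})$, and in queue $1$ otherwise. The function $g=p_{(0,1)}=\Fb-p_{(1,0)}$ has integral at most one, so
\[
\Delta_g(t)\le r(A)\Fb(t-A)+1/m(A)\qquad(t>A>0).
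\]
Thus (c) holds with $\nu$ the unit mass at $(1,0)$, and for no other $\nu$. However, $Ug(t)=1$ at every non-negative integer $t$. Hence (b) fails, and the network is not ergodic.

\section{Conclusion}

We have extended the criterion of Mehra and Taylor from Poisson to renewal batch arrivals. Theorem \ref{thm:stable} decides stability for every interarrival distribution. For infinite mean interarrival times, Theorem \ref{thm:ergodic} decides ergodicity and identifies the limit, with a criterion that is explicit under condition (R). For lattice interarrival times with finite mean, we have treated stability only.

\end{document}
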